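# When Can the KL Rate Be Beaten? Simulating the Aggregate in Federated Learning with Independent Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

The KLMS scheme of Isik et al. (2024) lets each of $N$ clients convey a random update at a cost close to its KL divergence from the server's side information. The server, however, keeps only the aggregate of these updates. We determine how much can be saved by simulating the aggregate directly. We measure cost per coordinate, for client parameters drawn i.i.d. from a finitely supported law, and require accuracy on every input in the support.

If the histogram of the updates must have exactly the right distribution, nothing can be saved. The KL rate is optimal for every $N$ and every law, even among fully interactive protocols.

A small error changes the answer. For Bernoulli updates, as in FedPM, and per-coordinate total variation error $\delta\le 1/N$, we determine the optimal rate up to universal constants and an additive $O(\delta^{1/3}/N)$. Apart from that additive term, the largest possible saving is a factor $\Theta(L/\ln L)$, where $L=\sqrt{N/\ln(1/\delta)}\ge2$. It is attained in two rounds, by a decoder that substitutes numbers outside $[0,1]$ into the Poisson-binomial formula. We also find the exact limiting rate as $N\to\infty$ when $\delta$ vanishes subexponentially.

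## 1 Introduction

In many federated learning (FL) methods, local training leaves client $n$ with a distribution $q_{\phi_n}$, and the client's update is a sample $X_n\sim q_{\phi_n}$. Isik et al. (2024) observed that the server usually holds a nearby distribution $p_\theta$. Their scheme, KLMS, uses it to deliver the sample in roughly $D(q_{\phi_n}\|p_\theta)$ nats, and they treat this divergence as the fundamental cost. We call it the *KL rate*.

Their gain comes from a relaxation: the server needs a sample with the right law, and any such sample will do. The same relaxation can be applied once more. The FedPM server uses only $S=X_1+\dots+X_N$, so any protocol that reproduces the law of $S$ leaves training unchanged. A coordinate of $S$ has entropy at most $\ln(N+1)$, while the total KL cost grows linearly in $N$. The clients might therefore be able to share out the randomness in $S$ more cheaply than by contributing one sample each.

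We settle this question for independent clients, in the model of Section 3. Our contributions are as follows.

1. **Exact simulation saves nothing** (Theorem 4.1). For every finite update alphabet, every finitely supported law of the client parameters and every $N$, the optimal rate for the histogram equals the KL rate. The proof rests on an identity that computes the information cost of a protocol from its behavior on i.i.d. inputs.

2. **A decoder that beats the KL rate** (Proposition 4.2). For Bernoulli updates, a client may replace its sample by any finite-valued unbiased estimate of strictly smaller variance. The server still produces the correct aggregate, up to an error exponentially small in $N$.

3. **Matching bounds at every error level $\delta\le1/N$** (Theorem 4.3). For Bernoulli updates, an explicit formula gives the optimal rate up to universal constants and a small additive term. It identifies the largest possible improvement over the KL rate (Corollary 4.4).

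4. **The exact limit for many clients** (Theorem 4.5). For Bernoulli updates and subexponentially vanishing error, the optimal rate converges to an unbiased rate–distortion function. This limit can be below the KL rate by an arbitrarily large factor.

## 2 Related Work

**Communicating Samples.** Sending one sample at a cost near the mutual information is known as channel simulation (Harsha et al., 2007; Li and El Gamal, 2018). Havasi et al. (2019) applied it to model compression. Isik et al. (2024) and Egger et al. (2025) apply it to the uplink of FL one client at a time.

**Simulating an Aggregate.** Two works are closest to ours. Hegazy et al. (2024) prescribe the law of the aggregate error and construct exact mechanisms for it. Kurri et al. (2022) study the simulation of a general channel by two non-interacting encoders. For conditionally independent sources they obtain a rate region in terms of auxiliary variables, and they show that randomness shared between the encoders can enlarge it. We evaluate the optimum in closed form for any number of clients, allowing both shared randomness and interaction. We know of no earlier tight bound for this problem, exact or approximate.

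**Unbiased Compression.** The tradeoff between bits and variance is well studied (Suresh et al., 2017; Safaryan et al., 2022). Our estimator builds on unbiased sparsification (Wangni et al., 2018). These works control moments of the aggregate, whereas we must reproduce its whole distribution.

**Techniques.** The product structure of transcripts is standard in information complexity (Bar-Yossef et al., 2004). Jayram (2009), Braverman and Oshman (2015) and Braverman et al. (2016) use it to prove multiparty lower bounds up to constants. We combine it with an elementary integral, of a kind studied by Nishiyama and Sason (2020), and obtain an equality. Sampling from the positive part of a signed kernel is the general method of Lou et al. (2024). The kernel used here and its positivity estimate are ours. The duality step in Theorem 4.5 follows Barankin (1949).

## 3 Preliminaries

Logarithms are natural, and $D$ denotes KL divergence.

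**Frameworks.** In FedPM (Isik et al., 2023) and stochastic SignSGD, a coordinate of the update has law $q_\phi=\mathrm{Bern}(\phi)$, and the aggregate is the sum. For a general finite alphabet, the aggregate is the histogram. An example is the count of the three symbols that the QSGD-KLMS server records. In federated SGLD, $q_\phi$ is Gaussian and the aggregate is the sum.

**Inputs.** Let $\nu$ be a law with finite support $A$, and let $\Phi\sim\nu$. Each client holds a vector in $A^d$. All parties know $\nu$, which plays the role of side information.

**Protocols.** Clients write bits on a public board, using shared and private randomness. The board and the shared randomness determine who writes next and when the protocol stops, which it does almost surely. They also determine the server's output. This model allows any number of rounds and makes the server's broadcasts free.

A protocol is **$\delta$-faithful** if, for every input in $A^{N\times d}$, each output coordinate is within total variation distance $\delta$ of the true aggregate for that coordinate. Its **rate** is
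$$\frac{\ln 2}{Nd}\,\mathbb E[\text{number of bits written}],$$
where the $Nd$ input entries are i.i.d. with law $\nu$. Let $R_N(\nu,\delta)$ be the infimum of this rate over $d$ and all $\delta$-faithful protocols.

Our lower bounds use only this coordinatewise guarantee. In our protocols the output coordinates are independent given the input, so the whole output has error at most $d\delta$.

**The KL Rate.** The side information that minimizes the expected divergence is $\bar q=\mathbb E q_\Phi$. Define
$$R_{\rm KL}(\nu)=\mathbb E\,D(q_\Phi\|\bar q).$$

We use the following theorem of Li and El Gamal (2018). With shared randomness, a channel with mutual information $I$ bits can be simulated exactly by a prefix-free message of expected length at most $I+\log_2(I+1)+5$ bits.

Apply it to $d$ coordinates at once, with independent randomness for each client, and let $d\to\infty$. Any channel $\Phi\mapsto Y$ can then be simulated at a rate approaching $I(\Phi;Y)$. The simulation is exact on every input, because every input has positive probability. In particular,
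$$R_N(\nu,\delta)\le R_{\rm KL}(\nu)\qquad\text{for all }\delta\ge0.\tag{1}$$

## 4 The Cost of Simulating the Aggregate

Section 4.1 treats exact simulation. Section 4.2 gives the protocol that beats the KL rate, and Section 4.3 gives the optimal rates. All proofs are in Appendix A.

### 4.1 Exact Simulation

**Theorem 4.1.** *Let $N\ge1$, and let $\nu$ have finite support.*

*(a) If the updates take values in a finite alphabet and the aggregate is their histogram, then*
$$R_N(\nu,0)=\lim_{\delta\downarrow0}R_N(\nu,\delta)=R_{\rm KL}(\nu).$$

*(b) If $q_\phi=\mathcal N(\phi,v)$, the aggregate is the sum, and $A$ lies in an interval of length $2r$, then*
$$R_N(\nu,0)\ge\frac{v}{v+r^2}\;\mathbb E\,D\big(q_\Phi\,\|\,\mathcal N(\mathbb E\Phi,v)\big).$$

Part (a) says that forgetting which client sent which sample saves no communication. Part (b) gives the same conclusion to first order for SGLD with small steps, where $r^2\ll v$.

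The key step is an identity. Let $P_\mu$ be the law of the transcript, including the shared randomness, when the inputs in one coordinate are i.i.d. with law $\mu$. Let $e_\phi$ be the point mass at $\phi$. We show that the information the transcript reveals about those inputs equals
$$\sum_{\phi\in A}\nu(\phi)\int_0^1D\big(P_\nu\,\|\,P_{(1-t)\nu+te_\phi}\big)\frac{dt}{t^2}.$$
No individual client appears in this expression. Data processing therefore lets us replace the transcript by the aggregate, and for histograms the result is exactly $NR_{\rm KL}$.

### 4.2 Signed Decoding

From now on, $q_\phi=\mathrm{Bern}(\phi)$ and $A\subset[0,1]$. Put
$$\theta=\mathbb E\Phi\in(0,1),\qquad\sigma^2=\theta(1-\theta),\qquad Z=(\Phi-\theta)/\sigma.$$
Note that $\mathbb EZ^2\le1$.

For $y\in\mathbb R^N$, define $P_y$ by
$$\prod_{n=1}^N(1-y_n+y_nx)=\sum_{s=0}^NP_y(s)\,x^s.\tag{2}$$
At $y=(\phi_1,\dots,\phi_N)$, this is the law of the aggregate. For other $y$, it is a signed measure of total mass one.

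Formula (2) is affine in each $y_n$. Hence, if the $Y_n$ are independent unbiased estimates of the $\phi_n$, then $\mathbb EP_Y$ is exactly the target law. This remains true when some $Y_n$ lie far outside $[0,1]$, and such estimates can be much cheaper to send than samples. We prove that $P_Y$ has exponentially little negative mass when its formal variance $\sum_nY_n(1-Y_n)$ is sufficiently positive.

Fix an unbiased channel $\Phi\mapsto Y$ and parameters $\kappa,\tau\in(0,1]$. Each coordinate is handled as follows.

**Step 1 at the clients (estimates).** Client $n$ conveys a pair $(Y_n,Y_n')$ by channel simulation. Here $Y_n$ is a draw from the channel. The variable $Y_n'$ is an independent second draw with probability $\tau$, and is $0$ otherwise.

**Step 2 at the server (test).** The server accepts if
$$\tfrac1\tau\textstyle\sum_nY_n'\ge(1-\tfrac\kappa8)N\theta\qquad\text{and}\qquad\tfrac1\tau\sum_n(Y_n')^2\le(1-\tfrac{7\kappa}8)N\theta.$$

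**Step 3 at the server (output).** If it accepts, the server deletes the negative entries of $P_Y$, renormalizes, and draws a sample. Otherwise it asks each client for an uncompressed Bernoulli sample and outputs the sum.

**Proposition 4.2.** *Let $h\ge1$ and $\kappa,\tau\in(0,1]$. Suppose that $Y$ takes finitely many values and satisfies*
$$\mathbb E[Y\mid\Phi]=\Phi,\qquad|Y|\le h,\qquad\mathbb EY^2\le(1-\kappa)\theta.$$
*Then, for universal constants $c,C>0$,*
$$R_N(\nu,\epsilon)\le(1+\tau)\,I(\Phi;Y)+\epsilon,\qquad\text{where }\ \epsilon=CN\exp\!\big(-c\kappa^3\tau N\theta/h^2\big).$$

A Bernoulli sample has second moment $\theta$. The last hypothesis therefore asks only for slightly less variance than the sample has.

### 4.3 Optimal Rates with a Small Error

Let $p(s)=\min\{\mathbb P(\Phi>s),\mathbb P(\Phi\le s)\}$, and define
$$W=\frac1\sigma\int_0^1p(s)\sqrt{\ln\frac1{p(s)}}\,ds,\qquad B(\gamma)=\mathbb E\Big[\sqrt\gamma\,|Z|\ln\Big(1+\frac{|Z|}{\sqrt\gamma}\Big)\Big].$$
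The integrand is $0$ where $p(s)=0$.

**Theorem 4.3.** *There are universal constants $c,C>0$ with the following property. Consider Bernoulli updates with a finitely supported law $\nu$, and let $N\ge2$ and $0<\delta\le1/N$. Put $\gamma=\min\{\sigma^2,\ln(1/\delta)/N\}$. Then*
$$c\big(W^2+B(\gamma)\big)-\frac{C\delta^{1/3}}N\ \le\ R_N(\nu,\delta)\ \le\ C\big(W^2+B(\gamma)\big)+\frac\delta N.$$
*The upper bound needs at most two rounds.*

The term $W^2$ pays for the mean and variance of the aggregate. The term $B(\gamma)$ pays for its tails, down to probability $\delta$.

**Corollary 4.4.** *In the setting of Theorem 4.3, suppose that $L=\sqrt{N/\ln(1/\delta)}\ge2$. With universal constants $c,C>0$, every $\nu$ satisfies*
$$R_N(\nu,\delta)\ge c\,\frac{\ln L}L\,R_{\rm KL}(\nu)-\frac{C\delta^{1/3}}N.$$
*Moreover, there is a three-point law with $R_{\rm KL}(\nu)=(\ln2)/L$ and*
$$R_N(\nu,\delta)\le C\,\frac{\ln L}L\,R_{\rm KL}(\nu).$$

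For a fixed law and many clients, the constants can be removed. Define
$$R_\infty(\nu)=\inf\big\{I(\Phi;Y):\ \mathbb E[Y\mid\Phi]=\Phi,\ \ \mathbb EY^2\le\theta\big\}.\tag{3}$$

**Theorem 4.5.** *Consider Bernoulli updates with a finitely supported law $\nu$ that is not concentrated on $\{0,1\}$. If $\delta_N\to0$ and $\ln(1/\delta_N)=o(N)$, then $R_N(\nu,\delta_N)\to R_\infty(\nu)$.*

So with many clients, reproducing the whole law of the aggregate costs the same as sending unbiased estimates with the variance of the original samples.

## 5 Examples

### 5.1 Sparse Updates

Let $\nu_\varepsilon$ put mass $1-\varepsilon$ at $1/2$ and mass $\varepsilon/2$ at each of $0$ and $1$. For $L\ge2$,
$$R_{\rm KL}=\varepsilon\ln2,\qquad W^2=\varepsilon^2\ln\frac2\varepsilon,\qquad B(\gamma)=\frac{\varepsilon\ln(1+L)}L.\tag{4}$$

A feasible channel in (3) outputs $Y=\frac12+(\Phi-\frac12)/\varepsilon$ with probability $\varepsilon$, and $Y=\frac12$ otherwise. Writing $H_b$ for binary entropy, it gives
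$$R_\infty(\nu_\varepsilon)\le H_b(\varepsilon^2)+\varepsilon^2\ln2-\varepsilon H_b(\varepsilon).$$
The table evaluates these formulas in bits per parameter.

| $\varepsilon$ | Exact simulation, any $N$ | Upper bound on $R_\infty$ |
|---|---|---|
| $0.1$ | $0.1$ | $0.044$ |
| $0.01$ | $0.01$ | $0.00077$ |
| $0.001$ | $0.001$ | $0.000011$ |

### 5.2 Updates of Equal Magnitude

Let $\Phi=(1+a\xi)/2$, where $\xi$ is a uniform sign and $0<a<1$. For any $Y$ feasible in (3), Cauchy–Schwarz gives
$$a=\mathbb E[(2Y-1)\xi]\le\big\|\mathbb E[\xi\mid Y]\big\|_2.$$
The function $k(x)=\sum_{j\ge1}x^j/(2j(2j-1))$ is convex and increasing on $[0,1]$. Hence
$$I(\Phi;Y)=\mathbb E\,k\big(\mathbb E[\xi\mid Y]^2\big)\ge k(a^2)=R_{\rm KL}.$$
For this law $R_\infty=R_{\rm KL}$, so there is no saving even in the limit.

### 5.3 The Effect of the Second Round

The fallback in Step 3 is almost never used, but it cannot be dropped in general. Suppose that $0\in A$, that $\delta\le1/2$, and that all clients send a single message simultaneously.

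Given the message of client $n$, the server can simulate the other clients on the all-zero input. For each coordinate it obtains a bit whose conditional mean is within $\delta$ of client $n$'s parameter. Since $|H_b(x)-H_b(x')|\le H_b(\delta)$ whenever $|x-x'|\le\delta$, this bit has mutual information at least $R_{\rm KL}-2H_b(\delta)$ with the parameter. Summing over the independent coordinates shows that the rate is at least $R_{\rm KL}-2H_b(\delta)$.

## 6 Discussion & Conclusion

For independent clients, the rate targeted by KLMS is exactly optimal when the histogram must be reproduced exactly. For Bernoulli updates with a small error, it can be improved by a factor of order $L/\ln L$, and Theorem 4.3 shows for which laws an improvement exists.

These results are information-theoretic. The constants in the protocol are large, so the savings concern large cohorts, and we claim none at the cohort sizes tested by Isik et al. (2024). Rates assume a known law and independent inputs, although the accuracy guarantee does not need independence. We have not determined the optimal rate for correlated clients, or the approximate rate for non-binary updates.

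## Appendix A: Proofs

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. Define
$$\psi(b)=b-\ln(1+b),\qquad\eta(b)=(1+b)\ln(1+b)-b.$$
For $b\ge-1$, integration by parts gives
$$\int_0^1\psi(tb)\frac{dt}{t^2}=\eta(b).\tag{5}$$
The case $b=-1$ follows by monotone convergence. We also use the elementary bounds
$$\tfrac12|b|\ln(1+|b|)\le\eta(b)\le\min\big\{b^2,\ \tfrac32|b|\ln(1+|b|)\big\}.\tag{6}$$
For $b\ge0$, the factor $\frac32$ can be replaced by $1$.

Finally, suppose that $\mathbb E_Qe^{\lambda(f-\mathbb E_Qf)}\le e^{\lambda^2v/2}$ for all real $\lambda$. Then the Donsker–Varadhan inequality gives
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le2v\,D(P\|Q).\tag{7}$$

### A.1 The Information Identity and Theorem 4.1

**Lemma A.1.** *A $\delta$-faithful protocol of rate $R$ yields random variables $(\Phi_1,\dots,\Phi_N,U,S)$ with the following properties.*

1. *The $\Phi_n$ are i.i.d. with law $\nu$, and are conditionally independent given $U$.*
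2. *$S$ is a function of $U$. Given any value of $(\Phi_1,\dots,\Phi_N)$, its law is within $\delta$ of that of the true aggregate.*
3. *$\sum_nI(\Phi_n;U)\le NR$.*

*Proof.* Let $U$ consist of the shared randomness and the board. Given the shared randomness, the probability of a board is a product of $N$ factors, each depending on one client's input. The clients' inputs are therefore conditionally independent given $U$.

Given the shared randomness, the possible final boards form a prefix-free set. So the mutual information between $U$ and the whole input is at most $NdR$. The $Nd$ entries are independent, so their individual mutual informations with $U$ sum to at most $NdR$.

Choose a coordinate that contributes at most $NR$, and let $S$ be its output. Property 2 follows by averaging over the other coordinates. ∎

Fix these variables. Let $P_\mu$ and $Q_\mu$ be the laws of $U$ and $S$ when the $\Phi_n$ are instead i.i.d. with law $\mu$, with the conditional law of $U$ unchanged. Put
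$$\nu_{t,\phi}=(1-t)\nu+te_\phi,\qquad b_n(\phi)=\frac{\mathbb P(\Phi_n=\phi\mid U)}{\nu(\phi)}-1.$$
Then $\mathbb Eb_n(\phi)=0$, and
$$I(\Phi_n;U)=\sum_\phi\nu(\phi)\,\mathbb E\,\eta(b_n(\phi)).\tag{8}$$

By Bayes' rule and conditional independence, the law of $U$ on input $(\phi_1,\dots,\phi_N)$ has density $\prod_n(1+b_n(\phi_n))$ with respect to $P_\nu$. Average this over i.i.d. inputs from $\nu_{t,\phi}$, and use $\sum_{\phi'}\nu(\phi')b_n(\phi')=0$. The resulting density is $\prod_n(1+tb_n(\phi))$. Thus, for $0<t<1$,
$$\sum_n\mathbb E\,\psi(tb_n(\phi))=D(P_\nu\|P_{\nu_{t,\phi}})\ge D(Q_\nu\|Q_{\nu_{t,\phi}}).\tag{9}$$

Combining (5), (8) and (9) with Tonelli's theorem gives
$$\sum_nI(\Phi_n;U)=\sum_\phi\nu(\phi)\int_0^1D(P_\nu\|P_{\nu_{t,\phi}})\frac{dt}{t^2}\ \ge\ \sum_\phi\nu(\phi)\int_0^1D(Q_\nu\|Q_{\nu_{t,\phi}})\frac{dt}{t^2}.\tag{10}$$

**Proof of Theorem 4.1(a).** Let $\delta=0$. Then $Q_\nu$ and $Q_{\nu_{t,\phi}}$ are multinomial, with cell probabilities $\bar q$ and $(1-t)\bar q+tq_\phi$. Since $q_\phi\ll\bar q$,
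$$D(Q_\nu\|Q_{\nu_{t,\phi}})=N\sum_{x:\,\bar q(x)>0}\bar q(x)\,\psi\Big(t\Big(\frac{q_\phi(x)}{\bar q(x)}-1\Big)\Big).$$
By (5), the integral of this against $dt/t^2$ is $ND(q_\phi\|\bar q)$. So (10) gives $R\ge R_{\rm KL}$, which matches (1).

Now take any sequence of protocols with $\delta\to0$. Each $Q_\mu$ converges to the corresponding multinomial law. Lower semicontinuity of $D$ and Fatou's lemma, applied in (10), give $\liminf R\ge R_{\rm KL}$. ∎

**Proof of Theorem 4.1(b).** By Hoeffding's lemma, under $Q_{\nu_{t,\phi}}$ the sum satisfies the hypothesis of (7) with variance proxy $N(v+r^2)$. Its mean differs from its mean under $Q_\nu$ by $Nt(\phi-\mathbb E\Phi)$. Hence
$$D(Q_\nu\|Q_{\nu_{t,\phi}})\ge\frac{Nt^2(\phi-\mathbb E\Phi)^2}{2(v+r^2)}.$$
Substituting into (10) gives $R\ge\operatorname{Var}(\Phi)/(2(v+r^2))$, which is the claim. ∎

### A.2 Signed Poisson-Binomial Laws and Proposition 4.2

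Write $\operatorname{neg}(y)=\sum_s\max\{-P_y(s),0\}$. For all real $y$ and $\omega$,
$$|1-y+ye^{i\omega}|^2=1-2y(1-y)(1-\cos\omega).\tag{11}$$

**Lemma A.2.** *Let $h\ge1$, $\kappa\in(0,1]$ and $y\in[-h,h]^N$. Put $V=\sum_ny_n(1-y_n)$ and $\lambda=\kappa^2V/(60h)^2$. If $V\ge\kappa\sum_ny_n^2$ and $\lambda\ge14$, then*
$$\operatorname{neg}(y)\le(N+1)e^{-3\lambda/8}.$$

*Proof.* We use a saddle-point argument to show that $P_y$ is positive in a central window and small outside it.

Put $t_0=\kappa/(60h)$, so that $\lambda=Vt_0^2$. Let $m_n(z)=1+y_n(e^z-1)$. For complex $z$ with $|z|\le2t_0$, we have $|e^z-1|\le1.1|z|$, and so
$$|m_n(z)-1|\le1.1|y_n||z|\le0.1.$$
Hence $\Lambda(z)=\sum_n\ln m_n(z)$ is analytic on this disc, with
$$\Lambda''(z)=\sum_ny_n(1-y_n)\,e^z\,m_n(z)^{-2}.$$
We have $|m_n^{-2}-1|\le2.35|m_n-1|$, $|e^z|\le1.1$ and $|y_n(1-y_n)|\le2h|y_n|$. Therefore
$$|\Lambda''(z)-V|\le1.1|z|V+6h|z|\sum_ny_n^2\le\frac{7.1\,h|z|}\kappa V\le\frac V4.\tag{12}$$

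For real $t$ with $|t|\le t_0$, Fourier inversion gives
$$P_y(s)=\frac{e^{\Lambda(t)-ts}}{2\pi}\int_{-\pi}^\pi\chi(\omega)\,d\omega,\qquad\chi(\omega)=e^{-is\omega}\prod_n\frac{m_n(t+i\omega)}{m_n(t)}.\tag{13}$$
The $n$th factor equals $1-\tilde y_n+\tilde y_ne^{i\omega}$, where $\tilde y_n=y_ne^t/m_n(t)$. Moreover, $\sum_n\tilde y_n(1-\tilde y_n)=\Lambda''(t)$. By (11), (12) and $1-\cos\omega\ge2\omega^2/\pi^2$,
$$|\chi(\omega)|\le e^{-\Lambda''(t)(1-\cos\omega)}\le e^{-V\omega^2/7}\qquad(|\omega|\le\pi).\tag{14}$$

*The central window.* Suppose that $\Lambda'(-t_0)\le s\le\Lambda'(t_0)$, and choose $t\in[-t_0,t_0]$ with $\Lambda'(t)=s$. For $|\omega|\le t_0$, Taylor's formula and (12) give $\chi(\omega)=e^{-V\omega^2/2+\zeta}$ with $|\zeta|\le V\omega^2/8$. Since $\operatorname{Re}e^\zeta\ge2-e^{|\zeta|}$,
$$\operatorname{Re}\chi(\omega)\ge2e^{-V\omega^2/2}-e^{-3V\omega^2/8}.$$
Use (14) for the remaining $\omega$. This gives
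$$\begin{aligned}\int_{-\pi}^\pi\operatorname{Re}\chi&\ge\sqrt{\frac{2\pi}V}\Big(2-\sqrt{4/3}\Big)-3\int_{|\omega|>t_0}e^{-V\omega^2/7}d\omega\\&\ge\sqrt{\frac{2\pi}V}\Big(0.84-3\sqrt{3.5}\,e^{-\lambda/7}\Big).\end{aligned}$$
The last expression is positive for $\lambda\ge14$. So $P_y(s)>0$.

*The tails.* If $s>\Lambda'(t_0)$, take $t=t_0$ in (13). Then
$$|P_y(s)|\le e^{\Lambda(t_0)-t_0\Lambda'(t_0)}=\exp\Big(-\int_0^{t_0}u\Lambda''(u)\,du\Big)\le e^{-3\lambda/8}.$$
If $s<\Lambda'(-t_0)$, the same bound follows from $t=-t_0$. There are at most $N+1$ values of $s$. ∎

**Proof of Proposition 4.2.** Put $M=N\theta$ and $\epsilon_0=4\exp(-c\kappa^2\tau M/h^2)$. We may assume that $\kappa^3M/h^2$ exceeds a large constant, since otherwise $\epsilon\ge1$ for a suitable $C$.

We use Bernstein's inequality in the following form. If the $\xi_n$ are independent, $|\xi_n|\le b$ and $\sum_n\mathbb E\xi_n^2\le v$, then
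$$\mathbb P\Big(\Big|\sum_n(\xi_n-\mathbb E\xi_n)\Big|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2v+4ab/3}\Big).$$

For a fixed input, let $s_1=\sum_n\phi_n$ and $s_2=\sum_n\mathbb E[Y^2\mid\Phi=\phi_n]$. The two statistics in Step 2 have means $s_1$ and $s_2$. Their Bernstein parameters $(v,b)$ are $(s_2/\tau,\,h/\tau)$ and $(h^2s_2/\tau,\,h^2/\tau)$. Call the input *good* if
$$s_1\ge(1-\kappa/4)M\qquad\text{and}\qquad s_2\le(1-3\kappa/4)M.$$

The test is independent of $(Y_n)$ given the input, and the fallback is exact. So the error is at most the acceptance probability times the error of the signed decoder.

*Inputs that are not good.* If $s_2>(1-3\kappa/4)M$, then $s_2\ge M/4$. Acceptance requires the second statistic to fall at least $\kappa s_2/8$ below its mean. In the remaining case, $s_2\le M$ and $s_1<(1-\kappa/4)M$. Acceptance then requires the first statistic to exceed its mean by $\kappa M/8$. In both cases the acceptance probability is at most $\epsilon_0$.

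*Good inputs.* Let $\mathcal E$ be the event that
$$\textstyle\sum_nY_n\ge(1-3\kappa/8)M\qquad\text{and}\qquad\sum_nY_n^2\le(1-5\kappa/8)M.$$
Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le\epsilon_0$. On $\mathcal E$ we have $V\ge\kappa M/4\ge(\kappa/4)\sum_nY_n^2$. So Lemma A.2, with $\kappa/4$ in place of $\kappa$, gives
$$\operatorname{neg}(Y)\le(N+1)e^{-c\kappa^3M/h^2}.$$

Outside $\mathcal E$ the negative mass can be large, so we bound its second moment. By Parseval's identity, independence and (11),
$$\mathbb E\sum_sP_Y(s)^2\le\frac1{2\pi}\int_{-\pi}^\pi e^{-2(s_1-s_2)(1-\cos\omega)}d\omega\le1.$$
Hence $\mathbb E\operatorname{neg}(Y)^2\le N+1$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{neg}(Y)\le(N+1)e^{-c\kappa^3M/h^2}+\sqrt{(N+1)\epsilon_0}\le\epsilon.$$

The normalized positive part of $P_Y$ is at $\ell_1$ distance $2\operatorname{neg}(Y)$ from $P_Y$. Since $\mathbb EP_Y$ is the target law, the signed decoder has total variation error at most $\epsilon$.

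*Rate.* The variables $Y_n$ and $Y_n'$ are conditionally independent given $\Phi_n$. The second is a function of a copy of $Y$ that is erased with probability $1-\tau$. So Step 1 costs at most $(1+\tau)I(\Phi;Y)$.

Under i.i.d. inputs, the two test statistics are sums of i.i.d. terms, with means $M$ and at most $(1-\kappa)M$. Bernstein's inequality bounds the rejection probability by $\epsilon_0$. The fallback therefore adds at most $\epsilon$ to the rate. ∎

### A.3 The Upper Bound in Theorem 4.3

The problem is symmetric under $\phi\mapsto1-\phi$. In this subsection and the next we assume $\theta\le1/2$, so that $\theta/2\le\sigma^2\le\theta$.

With $\Delta=\phi-\theta$, we have
$$D(q_\phi\|\bar q)=\theta\,\eta\Big(\frac\Delta\theta\Big)+(1-\theta)\,\eta\Big(\frac{-\Delta}{1-\theta}\Big).$$
So (6) gives
$$R_{\rm KL}\le3B(\sigma^2).\tag{15}$$

Let $C_0\ge6$ be a large universal constant, and put $h=\sigma/(C_0\sqrt\gamma)$. In three cases, (1) already proves the bound.

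- If $W=0$, then $\nu$ is a point mass and $R_{\rm KL}=0$.
- If $h<4$, then $B(\gamma)\ge B(\sigma^2)/(4C_0)$, and (15) applies.
- If $W^2>\theta\ln(1/\theta)/1600$, then $R_{\rm KL}\le H_b(\theta)\le CW^2$.

Assume that none of these holds. In particular, $\gamma=\ln(1/\delta)/N$.

**The channel.** Let $\phi_*\in A$ be a median of $\nu$. Index the gaps between consecutive points of $A$ by $k$, and use the following notation.

- $w_k$ is the length of gap $k$.
- $s_k=+1$ if the gap lies above $\phi_*$, and $s_k=-1$ if it lies below.
- $E_k$ is the set of points of $A$ that the gap separates from $\phi_*$.
- $p_k=\nu(E_k)\le1/2$ and $\ell_k=\sqrt{\ln(1/p_k)}$.

Then
$$\phi=\phi_*+\sum_ks_kw_k\mathbf 1_{E_k}(\phi),\qquad\sigma W=\sum_kw_kp_k\ell_k.$$
Define the jump sizes $j_k=\sigma\ell_k/(6W)$. They satisfy
$$\sum_kw_kp_kj_k=\frac{\sigma^2}6,\qquad\sum_k\frac{w_kp_k\ell_k^2}{j_k}=6W^2,\qquad\sum_k\frac{w_k}{j_k}\le\frac12.\tag{16}$$

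The two equalities are immediate. For the inequality, note that $\sum_kw_kp_k=\int_0^1p(s)\,ds\le\theta$. So the gaps with $p_k>\sqrt\theta$ have total length at most $\sqrt\theta$, and
$$\sum_k\frac{w_k}{j_k}\le\frac{6W}\sigma\bigg(\sqrt{\frac\theta{\ln2}}+\sqrt{\frac2{\ln(1/\theta)}}\bigg)\le\frac{20W}{\sqrt{\theta\ln(1/\theta)}}\le\frac12.$$

Call $k$ *small* if $j_k\le h$, and *large* otherwise. Let $u_\pm(\phi)$ be the sum of $w_k\mathbf 1_{E_k}(\phi)$ over large $k$ with $s_k=\pm1$. At most one of $u_\pm(\phi)$ is nonzero, and $u=u_++u_-$ satisfies $u(\phi)\le|\phi-\phi_*|$. Put $\beta=\sigma^2/(6h^2)$.

On input $\phi$, the channel draws a symbol and outputs $Y$ as follows.

| Symbol | Probability | $Y-\phi_*$ |
|---|---|---|
| a small $k$ | $w_k\mathbf 1_{E_k}(\phi)/j_k$ | $s_kj_k$ |
| $\pm$ | $\beta+u_\pm(\phi)/h$ | $\pm h$ |
| null | the remainder | $0$ |

The probabilities of the non-null symbols sum to at most $\frac12+2\beta+\frac14<1$, so the channel is well defined. It is unbiased, and $|Y|\le2h$. By (16),
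$$\operatorname{Var}Y\le\mathbb E(Y-\phi_*)^2\le\sum_kw_kp_kj_k+2\beta h^2=\frac{\sigma^2}2.$$
Hence $\mathbb EY^2\le\theta(1+\theta)/2\le\frac34\theta$.

**Its information.** A symbol with conditional probability $P(\Phi)$ contributes $\mathbb E[P\ln(P/\mathbb EP)]$ to the mutual information. For every $a>0$, this contribution is at most $\mathbb E[a\,\eta(P/a-1)]$.

By (16), the small symbols contribute at most $6W^2$ in total.

Taking $a=\beta$, the symbols $\pm$ contribute at most
$$K:=\mathbb E\Big[\frac uh\ln\Big(1+\frac{6hu}{\sigma^2}\Big)\Big].$$

For the null symbol, take $a=1-2\beta\ge\frac12$. Let $\alpha(\phi)\le\frac12$ be the total probability of the small symbols. By (16), $\mathbb E\alpha\le6W^2/\ln2$. Also $u/h\le\ln(1+2u/h)\le\ln(1+6hu/\sigma^2)$. Using $\eta(b)\le b^2$, the null symbol contributes at most
$$4\mathbb E\alpha^2+4\mathbb E(u/h)^2\le18W^2+4K.$$

Altogether, $I(\Phi;Y)\le24W^2+5K$.

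To bound $K$, let $f(x)=\sqrt\gamma\,x\ln(1+x/\sqrt\gamma)$. This function is increasing and convex, and $f(2x)\le4f(x)$. Since $\phi_*$ is a median,
$$|\phi_*-\theta|\le\mathbb E|\Phi-\phi_*|\le\mathbb E|\Phi-\theta|.$$
So $u/\sigma\le|Z|+\mathbb E|Z|$. Because $C_0\ge6$,
$$K\le C_0\,\mathbb Ef\big(|Z|+\mathbb E|Z|\big)\le4C_0\,\mathbb Ef(|Z|)=4C_0B(\gamma).$$

**Conclusion.** Apply Proposition 4.2 with $\kappa=\frac14$, $\tau=1$ and $2h$ in place of $h$. We have $N\theta/h^2\ge C_0^2\ln(1/\delta)$, so $\epsilon\le CN\delta^{cC_0^2}$. Since $\delta\le1/N\le1/2$, a large universal $C_0$ makes $\epsilon\le\delta/N$. Therefore
$$R_N(\nu,\delta)\le2I(\Phi;Y)+\frac\delta N\le C\big(W^2+B(\gamma)\big)+\frac\delta N.\qquad∎$$

### A.4 The Lower Bound in Theorem 4.3

Fix a $\delta$-faithful protocol of rate $R$, with $0<\delta<1$, and take the variables of Lemma A.1. We bound $R$ below by $B(\gamma)$ and by $W^2$ separately.

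**Lemma A.3.** *If $N\gamma\ge72\delta^{5/12}$, then $R\ge B(\gamma)/24-6\delta^{5/12}/N$.*

*Proof.* Let $0<t\le\frac12$ and $b\ge-1$. Then $\psi(tb)\le\min\{t^2b^2,t|b|\}$. By concavity of the logarithm,
$$\min\{t|b|,1\}\ln(1+1/t)\le\ln(1+|b|).$$
Together with (6), these bounds give
$$\eta(b)\ge\frac{\ln(1+1/t)}{2t}\,\psi(tb).$$
So by (8) and (9), for any choice of $t_\phi\in(0,\frac12]$,
$$NR\ge\sum_\phi\nu(\phi)\,\frac{\ln(1+1/t_\phi)}{2t_\phi}\,D_\phi,\qquad D_\phi=D(Q_\nu\|Q_{\nu_{t_\phi,\phi}}).\tag{17}$$

Fix $\phi$, put $z=(\phi-\theta)/\sigma$, and take $t=t_\phi=\min\{\frac12,\sqrt\gamma/|z|\}$. The two laws in $D_\phi$ are within $\delta$ of $\mathrm{Bin}(N,\theta)$ and $\mathrm{Bin}(N,\theta')$, where $\theta'=\theta+t\sigma z$.

Since $|\theta'-\theta|\le\sigma^2$, we have $\theta'\le2\theta$ and $1-\theta'\le2(1-\theta)$. Hence
$$\tfrac12\big(\sqrt\theta-\sqrt{\theta'}\big)^2+\tfrac12\big(\sqrt{1-\theta}-\sqrt{1-\theta'}\big)^2\ge\frac{(\theta'-\theta)^2}{12}\Big(\frac1\theta+\frac1{1-\theta}\Big)=\frac{t^2z^2}{12}.$$
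The affinity $\sum_s\sqrt{Q(s)Q'(s)}$ of the two binomial laws is therefore at most $e^{-x}$, where
$$x=\frac{Nt^2z^2}{12}\le\frac{\ln(1/\delta)}{12}.$$

Changing a law by $\delta$ in total variation changes its square root by at most $\sqrt{2\delta}$ in $\ell_2$. KL divergence is at least $-2$ times the logarithm of the affinity. So
$$D_\phi\ge-2\ln\big(e^{-x}+\sqrt{8\delta}\big)\ge2x-2e^x\sqrt{8\delta}\ge2x-6\delta^{5/12}.$$

If $|z|>2\sqrt\gamma$, then $t=\sqrt\gamma/|z|$, and the hypothesis gives $D_\phi\ge N\gamma/12$. Otherwise $t=\frac12$, the factor multiplying $D_\phi$ in (17) is $\ln3>1$, and $D_\phi\ge Nz^2/24-6\delta^{5/12}$. In both cases,
$$\frac{\ln(1+1/t)}{2t}\,D_\phi\ge\frac N{24}\sqrt\gamma\,|z|\ln\Big(1+\frac{|z|}{\sqrt\gamma}\Big)-6\delta^{5/12}.$$
Averaging over $\phi$ completes the proof. ∎

For $g:A\to\mathbb R$ with $\mathbb Eg(\Phi)=0$, put
$$\rho(g)=\mathbb E[g(\Phi)Z],\qquad\|g\|^2=\mathbb Eg(\Phi)^2,\qquad\|g\|_U^2=\frac1N\sum_n\mathbb E\big[\mathbb E[g(\Phi_n)\mid U]^2\big].$$

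**Lemma A.4.** *For every such $g$,*
$$\Big(1-\sqrt\delta\Big(3+\frac1{N\sigma^2}\Big)\Big)|\rho(g)|\le\sqrt{1+\sqrt\delta}\;\|g\|_U+2\delta^{3/4}\|g\|.$$

*Proof.* We may assume that $\rho(g)\ge0$. Let $G=N^{-1/2}\sum_ng(\Phi_n)$. For $m\ne n$, conditional independence gives
$$\mathbb E\big[\mathbb E[g(\Phi_m)\mid U]\;\mathbb E[g(\Phi_n)\mid U]\big]=\mathbb E[g(\Phi_m)g(\Phi_n)]=0.$$
Hence $\|\mathbb E[G\mid U]\|_2=\|g\|_U$.

Let $S^*=\sum_nX_n$ be the true aggregate. Define
$$T(s)=\frac{s-N\theta}{\sigma\sqrt N},\qquad F=T\,\mathbf 1\{|T|\le\delta^{-1/4}\}.$$
Because $X_n$ is binary, $\mathbb E[g(\Phi_n)\mid X_n]=\rho(g)(X_n-\theta)/\sigma$. So $\mathbb E[G\mid S^*]=\rho(g)T(S^*)$. The binomial fourth moment satisfies $\mathbb ET(S^*)^4\le3+1/(N\sigma^2)$, and therefore
$$\mathbb E[G\,F(S^*)]\ge\rho(g)\Big(1-\sqrt\delta\Big(3+\frac1{N\sigma^2}\Big)\Big).$$

By faithfulness, replacing $S^*$ by $S$ changes the left side by at most $2\delta^{3/4}\|g\|$. Faithfulness also gives $\mathbb EF(S)^2\le1+\sqrt\delta$. Since $S$ is a function of $U$, Cauchy–Schwarz gives
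$$\mathbb E[G\,F(S)]\le\sqrt{1+\sqrt\delta}\;\|g\|_U.\qquad∎$$

**Proof of the lower bound.** Let $\Gamma$ be a standard normal variable, coupled so that $\Phi$ is a nondecreasing function of $\Gamma$. Take $g(\phi)=\mathbb E[\Gamma\mid\Phi=\phi]$.

By Jensen's inequality, $\|g\|\le1$ and $\mathbb Ee^{\lambda g(\Phi)}\le e^{\lambda^2/2}$. Applying (7) to the posterior of each $\Phi_n$ gives $\|g\|_U^2\le2R$.

We next show that $\rho(g)\ge\frac23W$. For $z\ge0$, let $r(z)=\mathbb E[\Gamma\mid\Gamma>z]$, which is the normal hazard rate. It is increasing and is at least $\max\{z,\sqrt{2/\pi}\}$. Thus
$$\ln\frac1{\mathbb P(\Gamma>z)}=\ln2+\int_0^zr(x)\,dx\le\ln2+r(z)^2\le\tfrac94r(z)^2.$$
By the symmetry of $\Gamma$, it follows that
$$\mathbb E\big[\Gamma\,\mathbf 1\{\Phi>s\}\big]\ge\tfrac23\,p(s)\sqrt{\ln(1/p(s))}.$$
Integrating over $s$ gives $\rho(g)\ge\frac23W$. In particular $W\le\frac32$. Also, $B(\gamma)\le\mathbb EZ^2\le1$.

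Fix a universal $\delta_0\le1/100$ with $72\delta_0^{5/12}\le1$. There are three cases.

*Case 1: $\delta>\delta_0$.* Then $N<1/\delta_0$, and $W^2+B(\gamma)$ is bounded. The claim holds trivially for large $C$.

*Case 2: $\delta\le\delta_0$ and $N\gamma<72\delta^{5/12}$.* Then $\gamma=\sigma^2$ and $\theta\le144\delta^{5/12}/N$. The function $p\sqrt{\ln(1/p)}$ is concave and increasing on $[0,\frac12]$, and $\int_0^1p(s)\,ds\le\theta$. So $W^2\le2\theta\ln(1/\theta)$. Since $\mathbb E|\Phi-\theta|\le2\theta$, we also have $B(\sigma^2)\le2\theta\ln(1+2/\theta)$. Using $N\le1/\delta$, we get $W^2+B(\gamma)\le C\delta^{1/3}/N$. The claim is again trivial.

*Case 3: $\delta\le\delta_0$ and $N\gamma\ge72\delta^{5/12}$.* The factor on the left in Lemma A.4 is at least $\frac12$. That lemma gives $W/3\le\sqrt{2.2R}+2\delta^{3/4}$, and hence
$$W^2\le40R+72\delta^{3/2}\le40R+72\delta^{1/3}/N.$$
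Combining this with Lemma A.3 proves the claim. ∎

### A.5 Proof of Corollary 4.4

If $\gamma=\sigma^2$, the lower bound follows from (15) and Theorem 4.3.

Otherwise $\sqrt\gamma=1/L$. Since $|Z|\le1/\sigma$ and $\ln(1+x^2)\le x$ for $x\ge0$,
$$\sigma\ln\Big(1+\frac{|Z|}\sigma\Big)\le\min\{|Z|,1\}\le\frac{\ln(1+L|Z|)}{\ln(1+L)}.$$
Multiply by $|Z|$ and take expectations. With (15), this gives
$$B(\gamma)\ge\frac{\ln(1+L)}LB(\sigma^2)\ge\frac{\ln(1+L)}{3L}R_{\rm KL}.$$
Theorem 4.3 now gives the lower bound.

For the example, take $\nu_\varepsilon$ with $\varepsilon=1/L$. By (4), $W^2+B(\gamma)\le C(\ln L)/L^2$. Also $\delta/N\le\ln(1/\delta)/N=1/L^2$. The upper bound in Theorem 4.3 completes the proof. ∎

### A.6 Proof of Theorem 4.5

**Upper bound.** Let $Y$ be feasible in (3). We first reduce to the case where $Y$ takes finitely many values.

Let $\nu_y$ be the posterior law of $\Phi$ given $Y=y$, and consider the vector
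$$\Big((\nu_y(\phi))_{\phi\in A},\ \ (y\,\nu_y(\phi))_{\phi\in A},\ \ y^2,\ \ D(\nu_y\|\nu)\Big).$$
It is integrable under the law of $Y$. The mean of an integrable random vector in finite dimension is a finite convex combination of its values. Use that combination as the new law of $Y$, keeping the posteriors $\nu_y$. This preserves the law of $\Phi$, unbiasedness, $\mathbb EY^2$ and $I(\Phi;Y)$.

Next, replace $Y$ by $\Phi$ with probability $\tau>0$. The information increases by at most $\tau H(\Phi)$. The second moment becomes at most $\theta-\tau\,\mathbb E[\Phi(1-\Phi)]$, which is strictly less than $\theta$.

Proposition 4.2 now applies with $h$, $\kappa$ and $\tau$ independent of $N$. Its error is exponentially small in $N$, so it is eventually below $\delta_N$. Hence
$$\limsup_NR_N(\nu,\delta_N)\le(1+\tau)\big(I(\Phi;Y)+\tau H(\Phi)\big).$$
Let $\tau\to0$ and take the infimum over $Y$.

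**Lower bound.** Take a $\delta_N$-faithful protocol of rate $R$. Both $|\rho(g)|$ and $\|g\|_U$ are at most $\|g\|$. So Lemma A.4 implies that, for all centered $g$,
$$\rho(g)^2\le\|g\|_U^2+\epsilon_N\|g\|^2,$$
where $\epsilon_N\to0$ depends only on $N$, $\delta_N$ and $\sigma$.

Cauchy–Schwarz also gives $\rho(g)^2\le\zeta\|g\|^2$, where $\zeta=\mathbb EZ^2$. We have $\zeta<1$ because $\nu$ is not concentrated on $\{0,1\}$.

Put $\alpha=\epsilon_N/(1-\zeta)$, which is less than $1$ for large $N$. Averaging the two inequalities with weights $1-\alpha$ and $\alpha$ gives
$$\rho(g)^2\le(1-\alpha)\|g\|_U^2+\alpha\|g\|^2.\tag{18}$$

Let $J$ be an independent uniform client index, and set $\Phi=\Phi_J$. Let the observation $O$ reveal $(J,U)$ with probability $1-\alpha$, and reveal $\Phi$ with probability $\alpha$. Then $I(\Phi;O)\le R+\alpha H(\Phi)$, and the right side of (18) equals $\|\mathbb E[g(\Phi)\mid O]\|_2^2$.

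By (18), the map $\mathbb E[g(\Phi)\mid O]\mapsto\rho(g)$ is a well-defined linear functional of norm at most one. Its domain is a finite-dimensional space of centered functions of $O$. By the Riesz representation theorem, there is a centered function $Y_0$ of $O$ such that $\mathbb EY_0^2\le1$ and
$$\mathbb E[Y_0\,g(\Phi)]=\mathbb E[Z\,g(\Phi)]\qquad\text{for all centered }g.$$

This means that $\mathbb E[Y_0\mid\Phi]=Z$. So $Y=\theta+\sigma Y_0$ is feasible in (3), and
$$R_\infty(\nu)\le I(\Phi;O)\le R+\alpha H(\Phi).$$
Since $\alpha\to0$ uniformly over protocols, $\liminf_NR_N(\nu,\delta_N)\ge R_\infty(\nu)$. ∎
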